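# Ideal Kernels Are the Exact Worst Case for the SVD-based Core Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVD-based core kernel (SVD-CK) replaces an $n\times n$ kernel matrix by the matrix absolute value of $s$ sampled columns, so that multiple kernel clustering can run on $s\times s$ matrices. We ask which kernels this construction approximates worst, and show that they are the perfectly clustered ones. For every spectrum, every $s$ and every Schatten exponent $0<r\le4$, the bias of SVD-CK is at most that of multinomial sampling from the eigenvalues. Block-diagonal ideal kernels attain the bound, and the bound fails for $4<r<6$. The proof uses a new trace inequality to extend Hoeffding's binomial comparison to weighted sums of non-commuting matrices. As consequences, we obtain the exact worst-case trace loss of SVD-CK and its asymptotically sharp squared eigenvalue error, about $0.455/s$, against $1/s$ for a principal submatrix. We also show that the trace loss governs the kernel weights of the MKKM-MR algorithm. Under eigenvalue decay $j^{-\omega}$ with $1<\omega<2$, SVD-CK needs $\Theta(\varepsilon^{-\omega/(\omega-1)})$ anchors, and without decay it can need $\Omega(n)$. This corrects a published $\widetilde{\mathcal O}(\varepsilon^{-2})$ guarantee.

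## 1. Introduction

Multiple kernel clustering (MKC) learns a weighted combination of base kernels together with a partition of the data (Liu et al., 2016; Liu, 2022). To learn the weights at low cost, Liang et al. (2025) introduce core kernels, which are small matrices on which an MKC algorithm returns almost the same weights. Their construction, SVD-CK, samples a block $\mathbf P$ of $s$ columns from each base kernel and returns $(\mathbf P^\top\mathbf P)^{1/2}$.

The square root makes SVD-CK nonlinear in the sample, and therefore biased. In the experiments of Liang et al. (2025), SVD-CK is clearly more accurate than a random principal submatrix, although the known eigenvalue bounds for both have order $s^{-1/2}$. Those bounds also do not control the trace, to which all $n$ eigenvalues contribute. To understand both issues, we ask: *among all kernels with a given spectrum, which one does SVD-CK approximate worst, and by exactly how much?*

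We prove that the worst case is the ideal kernel, whose entries are one within a class and zero between classes. For this kernel, sampling columns amounts to counting class labels. Our result thus says that column sampling of any kernel is at least as accurate as estimating a probability vector, namely the spectrum, by empirical frequencies. The comparison holds for every sample size and loses no constant.

Exact constants separate SVD-CK from the principal submatrix, which helps to explain the experiments. They also show that SVD-CK pays for its accuracy by discarding the trace carried by small eigenvalues. Multiple kernel $k$-means with matrix-induced regularization (MKKM-MR) uses these traces. We bound its weight error from above and below in terms of the trace loss, and give a simple repair.

## 2. Related Work

**Basic notations and assumptions.** We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Eigenvalues are listed in decreasing order and padded with zeros. A kernel matrix $\mathbf K\in\mathbb R^{n\times n}$ is positive semidefinite with $K_{ii}\le1$. It is *normalized* if all $K_{ii}=1$. Its *spectrum* $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$ consists of the non-zero eigenvalues of $\mathbf G=\mathbf K/n$, so $\sum_j\lambda_j\le1$.

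The anchors $a_1,\dots,a_s$ are independent uniform draws from the $n$ points, unless stated otherwise. Let $\mathbf P\in\mathbb R^{n\times s}$ and $\mathbf W\in\mathbb R^{s\times s}$ be the corresponding columns and principal submatrix of $\mathbf K$. Put
$$\mathbf Y=\mathbf P/\sqrt{ns},\qquad \widetilde{\mathbf G}=(\mathbf Y^\top\mathbf Y)^{1/2},\qquad \widehat{\mathbf G}=\mathbf W/s .$$
Thus $\widetilde{\mathbf G}$ is the SVD-CK of $\mathbf G$. For $x\in[0,1]$, the symbol $\hat x$ denotes a random variable with $s\hat x\sim\mathrm{Binomial}(s,x)$, and
$$b_q(x)=\mathbb E\,\hat x^{\,q},\qquad h_s(x)=\mathbb E(\sqrt{\hat x}-\sqrt x)^2=2x-2\sqrt x\,b_{1/2}(x).$$

### 2.1. Spectral Approximation by Sampling

For principal submatrices of kernel matrices, dimension-free $\ell_2$ bounds on the eigenvalue error are classical (Koltchinskii & Giné, 2000; Rosasco et al., 2010). Swartworth & Woodruff (2024) obtain the optimal sample size, up to logarithms, for all symmetric matrices with bounded entries. For column sampling, Drineas et al. (2006) bound the error of the squared singular values, and Kumar et al. (2012) compare the method with the Nyström approximation. Liang et al. (2025, Theorem 4.1) show that $\mathcal O(\varepsilon^{-2}\log n)$ anchors give $\max_j|\lambda_j(\widetilde{\mathbf G})-\lambda_j|\le\varepsilon$. These works give rates of convergence. To our knowledge, the extremal kernels and sharp constants for column sampling have not been determined.

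### 2.2. Comparison Inequalities

Among sums of independent $[0,1]$-valued variables with a given mean, the binomial maximizes the expectation of every convex function. This principle goes back to Hoeffding (1956; 1963). Tropp (2012) obtains its matrix form for the trace exponential from the concavity theorem of Lieb (1973), and we use his argument as one step. For general convex functions the matrix form is false, as Theorem 3.2(c) shows.

The trace of SVD-CK equals the quantum fidelity between a covariance matrix and its empirical version. Our question is therefore related to quantum soft covering, where one-shot bounds are known in trace distance and relative entropy (Cheng & Gao, 2022; He & Pradhan, 2024). Those bounds allow mixed states. Ours gives the exact worst case in fidelity for pure states.

Our trace inequality concerns $\theta\mapsto\operatorname{tr}e^{\mathbf H-\theta\mathbf B}$, which is the Laplace transform of a positive measure by Stahl (2013). Hägele (2026) compares related integer-order coefficients with traces of the form $\operatorname{tr}(\mathbf A^{n/m}\mathbf B)^m$ and proves special cases. Lemma 3.3 is a fractional-order counterpart of that comparison. Its proof uses neither work.

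## 3. Ideal Kernels and Their Extremal Property

In this section, we define ideal kernels, state the main theorem, and present the two inequalities behind it.

### 3.1. Definition of Ideal Kernel

**Definition 3.1.** A kernel matrix is *ideal* if there are a partition of the points into classes and signs $\xi_i\in\{\pm1\}$ such that $K_{ij}=\xi_i\xi_j$ when $i,j$ lie in the same class, and $K_{ij}=0$ otherwise.

**Remark.** The signs do not affect any singular value. The spectrum of an ideal kernel is its vector of class proportions, so every rational probability vector occurs. If a fraction $\hat\lambda_j$ of the anchors falls in class $j$, then the non-zero eigenvalues of $\widetilde{\mathbf G}$ are the non-zero numbers $(\lambda_j\hat\lambda_j)^{1/2}$.

### 3.2. Main Result

**Theorem 3.2.** *Let $\mathbf K$ be any kernel matrix, with spectrum $\boldsymbol\lambda$, and let $s\ge1$.*

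*(a) We have*
$$\mathbb E\operatorname{tr}\widetilde{\mathbf G}^{\,r}\ \ge\ \sum_j\mathbb E(\lambda_j\hat\lambda_j)^{r/2}\qquad(0<r\le2),\tag{1}$$
$$\mathbb E\operatorname{tr}\widetilde{\mathbf G}^{\,r}\ \le\ \sum_j\mathbb E(\lambda_j\hat\lambda_j)^{r/2}\qquad(2\le r\le4),\tag{2}$$
*with equality for ideal kernels.*

*(b) If $\mathbf K$ is normalized, $s\ge2$ and $r\in(0,2)\cup(2,4)$, then equality holds only for ideal kernels.*

*(c) If $s\ge2$ and $4<r<6$, then (2) fails for every normalized, non-ideal kernel whose non-zero eigenvalues are all equal.*

**Remark.** Since $\mathbb E\,\mathbf Y\mathbf Y^\top=\mathbf G^2$, Jensen's inequality shows that $\operatorname{tr}\widetilde{\mathbf G}^r$ underestimates $\operatorname{tr}\mathbf G^r$ on average for $r\le2$, and overestimates it for $r\ge2$. Part (a) therefore says that ideal kernels have the largest bias in both ranges. The proof is in Section C.3.

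### 3.3. Proof Idea

Let $\mathbf C$ be the second-moment matrix of the feature vectors, and let $\widehat{\mathbf C}$ be its empirical version on the anchors. Then $\operatorname{tr}\widetilde{\mathbf G}^{2q}=\operatorname{tr}(\mathbf C^{1/2}\widehat{\mathbf C}\mathbf C^{1/2})^q$. Lieb's theorem handles a fixed matrix that is *added* to an independent sum inside an exponential, whereas here the fixed matrix *multiplies* the sum. The following lemma converts one form into the other.

For $q\in(0,1)\cup(1,2)$ and a smooth bounded function $f$ on $[0,\infty)$, define
$$\mathcal I_q[f]=\int_0^\infty\big(f(\theta)-f(0)-\mathbb 1_{q>1}\,\theta f'(0)\big)\,\theta^{-1-q}\,d\theta .$$
Then $\mathcal I_q[e^{-x\theta}]=\Gamma(-q)x^q$ for $x\ge0$. The factor $\Gamma(-q)$ is negative for $0<q<1$ and positive for $1<q<2$.

**Lemma 3.3.** *For $\mathbf A\succ0$, $\mathbf B\succeq0$ and $q\in(0,1)\cup(1,2)$,*
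$$\Gamma(-q)\operatorname{tr}(\mathbf A^{1/2}\mathbf B\mathbf A^{1/2})^q\ \le\ \mathcal I_q\big[\operatorname{tr}\exp(q\log\mathbf A-\theta\mathbf B)\big],$$
*with equality if and only if $\mathbf A$ and $\mathbf B$ commute.*

**Theorem 3.4.** *Let $\mathbf X_1,\dots,\mathbf X_s$ be independent random symmetric matrices with $0\preceq\mathbf X_i\preceq\mathbf I$ and $\mathbb E\mathbf X_i=\mathbf C$. Let $\widehat{\mathbf C}=\frac1s\sum_i\mathbf X_i$. For every $\mathbf A\succeq0$ and $0<q\le1$,*
$$\mathbb E\operatorname{tr}(\mathbf A^{1/2}\widehat{\mathbf C}\mathbf A^{1/2})^q\ \ge\ \operatorname{tr}\big(\mathbf A^q\,b_q(\mathbf C)\big).$$
*For $1\le q\le2$ the inequality is reversed.*

**Remark.** No commutation is assumed. Equality holds when $\mathbf A$ is diagonal and the $\mathbf X_i$ are diagonal projections. By Lemma B.2, the inequalities also hold for sampling without replacement, and so do (1), (2) and the upper bounds of Section 4. The proofs are in Sections C.1 and C.2.

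## 4. Theoretical Analysis of SVD-based Core Kernel

We now apply the comparison to the spectrum, the trace and the kernel weights.

### 4.1. Sharp Error of the Spectrum

Pad $\mathbf Y$ and $\mathbf G$ with zero columns to the same width, and let
$$\mathcal E=\min_{\mathbf Q\text{ orthogonal}}\|\mathbf Y\mathbf Q-\mathbf G\|_{\rm F}^2 .$$
This error accounts for both the singular values and the left singular vectors. For $V_\mu\sim\mathrm{Poisson}(\mu)$, define
$$g(\mu)=\mathbb E(\sqrt{V_\mu}-\sqrt\mu)^2,\qquad\kappa=\sup_{\mu>0}g(\mu).$$
We prove $\kappa\le2-\sqrt2$ in Lemma C.1. Numerically, $\kappa\approx0.455$.

**Theorem 4.1.** *For every kernel matrix and every $s$,*
$$\mathbb E\sum_j\big(\lambda_j(\widetilde{\mathbf G})-\lambda_j\big)^2\ \le\ \mathbb E\,\mathcal E\ \le\ \sum_j\lambda_jh_s(\lambda_j)\ \le\ \frac\kappa s .$$
*The middle inequality is an equality for ideal kernels. Taking suprema over all $n$ and all kernel matrices,*
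$$\lim_{s\to\infty}s\sup_{\mathbf K}\mathbb E\sum_j\big(\lambda_j(\widetilde{\mathbf G})-\lambda_j\big)^2=\kappa,\qquad s\sup_{\mathbf K}\mathbb E\sum_j\big(\lambda_j(\widehat{\mathbf G})-\lambda_j\big)^2=1 .$$

**Remark.** At constant failure probability, this strengthens Theorem 4.1 of Liang et al. (2025) from the maximum error to the $\ell_2$ error and removes the factor $\log n$. In the worst case, SVD-CK matches the principal submatrix with about $46\%$ as many anchors. On diffuse spectra the gain is unbounded. For $\mathbf K=\mathbf I$ and $s\le n$, the error of SVD-CK is at most $h_s(1/n)\le2/n$. The error of $\widehat{\mathbf G}$, which has trace one and rank at most $s$, is at least $(1-s/n)^2/s$.

### 4.2. Exact Worst-Case Trace Loss

**Theorem 4.2.** *Let $L_s(\boldsymbol\lambda)=\frac12\sum_jh_s(\lambda_j)$. Every kernel matrix satisfies*
$$0\le\operatorname{tr}\mathbf G-\mathbb E\operatorname{tr}\widetilde{\mathbf G}\le L_s(\boldsymbol\lambda),$$
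*and ideal kernels attain the upper bound. Moreover,*
$$\frac1{12}\sum_j(1-\lambda_j)\min\Big\{\lambda_j,\frac1s\Big\}\le L_s(\boldsymbol\lambda)\le\sum_j\min\Big\{\lambda_j,\frac{\kappa}{2s}\Big\}.\tag{3}$$

**Remark.** For a normalized kernel, $L_s$ is the expected squared Hellinger distance between the spectrum and the empirical distribution of $s$ draws from it. Theorems 4.1 and 4.2 are proved in Section C.4.

### 4.3. Kernel Weights of MKKM-MR

Let $\mathbf G_1,\dots,\mathbf G_m$ be the scaled base kernels, with spectra $\boldsymbol\lambda^{(p)}$. Let $\Delta$ be the simplex, $\mathbf G_{\boldsymbol\gamma}=\sum_p\gamma_p^2\mathbf G_p$, and $M_{pp'}=\operatorname{tr}(\mathbf G_p\mathbf G_{p'})$. We run $T\ge1$ iterations of MKKM-MR (Appendix A) with $k\le s$ clusters and regularization parameter $\rho>0$. Let $\boldsymbol\alpha$ and $\tilde{\boldsymbol\alpha}$ be the weights obtained, from the same initialization, on the base kernels and on their SVD-CKs. All base kernels share the same anchors.

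**Assumption 4.3.** There are $\delta,\nu>0$ such that $\mathbf M\succeq\nu\mathbf I$ and $\lambda_k(\mathbf G_{\boldsymbol\gamma})-\lambda_{k+1}(\mathbf G_{\boldsymbol\gamma})\ge\delta$ for all $\boldsymbol\gamma\in\Delta$.

**Theorem 4.4.** *Under Assumption 4.3, there is a constant $c=c(m,k,\delta,\nu,\rho,T)$ such that*
$$\mathbb E\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\le c\Big(s^{-1/2}+\max_pL_s(\boldsymbol\lambda^{(p)})\Big).$$
*If the algorithm uses $\operatorname{tr}\mathbf G_p$ in place of $\operatorname{tr}\widetilde{\mathbf G}_p$, the bound improves to $cs^{-1/2}$.*

The exact traces cost only $nm$ further kernel evaluations. Without them, the second term is necessary.

**Theorem 4.5.** *Fix $k$ and $\rho$. Let $\boldsymbol\pi$ be the class proportions of a partition of $n_0$ points, with all $\pi_j\le1/2$. There are two normalized kernels on $n=2kn_0$ points, with entries in $[1/8,1]$, that satisfy Assumption 4.3 and have the following properties. The positive constants $\tau,\delta,\nu,c,c'$ depend only on $k$ and $\rho$.*

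*(a) $\mathbf G_1$ has rank $k+1$. The spectrum of $\mathbf G_2$ consists of $k$ leading eigenvalues followed by $\tau\boldsymbol\pi$.*

*(b) For every $T\ge1$, we have $\mathbb E\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\ge cL_s(\boldsymbol\pi)-c's^{-1/2}$.*

*(c) If all classes are singletons and $s\le n/(8k)$, then $\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\ge c$ with probability at least $1-c's^{-1/2}$. This also holds for sampling without replacement.*

**Corollary 4.6.** *Under Assumption 4.3, if all base kernels satisfy $\lambda_j=\mathcal O(j^{-\omega})$ with $\omega>1$, then*
$$\mathbb E\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty=\mathcal O\big(s^{-\min\{1/2,\,1-1/\omega\}}\big).$$
*For $1<\omega<2$ this order is attained, so the worst-case number of anchors for expected error $\varepsilon$ is $\Theta(\varepsilon^{-\omega/(\omega-1)})$.*

**Remark.** Theorem 4.5 of Liang et al. (2025) states that $\mathcal O(\varepsilon^{-2}\log n)$ anchors suffice for MKKM-MR, with no condition on the decay. The kernels in part (c) satisfy its hypotheses, so that statement needs a further condition, such as $\omega\ge2$. The gap is in their Eq. (36), where the difference of traces is treated as $\mathcal O(\varepsilon)$. Our example does not concern their results for SMKKM and SMKKM-KWR. The proofs are in Sections C.5 and C.6.

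## 5. Numerical Illustration

This section evaluates closed formulas, and no proof depends on it. We compare two kernels with $n=4$ and spectrum $(1/2,1/2)$. One is ideal. The other is the Gram matrix of the planar unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$. For $s=2$, the eigenvalues of $4\widetilde{\mathbf G}^2$ are $1\pm|K(a_1,a_2)|$.

*Table 1.* Values of $2^r\,\mathbb E\operatorname{tr}\widetilde{\mathbf G}^r$. The target value $2^r\operatorname{tr}\mathbf G^r$ is $2$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Ideal | 1.707 | 2 | 2.414 | 3 | 3.828 | 5 |
| Planar | 1.777 | 2 | 2.402 | 3 | 3.841 | 5 |

The ideal kernel has the larger bias at $r=1,3$ and the smaller bias at $r=5$, as Theorem 3.2 predicts. For the constant $\kappa$, the values of $g$ at $\mu=0.5,\,1,\,1.1,\,1.2,\,2$ are $0.3835,\,0.4536,\,0.4551,\,0.4543,\,0.4111$. The hardest instances in Theorem 4.1 thus have about $1.1$ anchors per class.

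## 6. Conclusion

This paper shows that ideal kernels are the exact worst case for SVD-CK, for all Schatten exponents up to four. The result reduces the worst-case analysis of column sampling to binomial expectations. It gives the sharp advantage of SVD-CK over principal submatrices and the correct number of anchors for MKKM-MR under slow eigenvalue decay. The comparisons hold in expectation. Exact tail comparisons, and the extremal kernels for exponents above four, remain open.

## A. Brief Introduction of MKKM-MR

Given $\boldsymbol\gamma\in\Delta$, let $\boldsymbol\Pi_{\boldsymbol\gamma}$ project onto $k$ leading eigenvectors of $\mathbf G_{\boldsymbol\gamma}$. Let $\mathbf D_{\boldsymbol\gamma}$ be the diagonal matrix with entries $\operatorname{tr}\mathbf G_p-\operatorname{tr}(\mathbf G_p\boldsymbol\Pi_{\boldsymbol\gamma})\ge0$. One iteration of MKKM-MR (Liu et al., 2016) is
$$\boldsymbol\gamma\ \leftarrow\ \arg\min_{\mathbf x\in\Delta}\ \mathbf x^\top(\rho\mathbf M+\mathbf D_{\boldsymbol\gamma})\mathbf x .$$
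Tildes denote the same quantities computed from the $\widetilde{\mathbf G}_p$, and hats those computed from the $\widehat{\mathbf G}_p$. Ties are broken arbitrarily.

## B. Preliminaries of Proofs

### B.1. Feature Representation

Write $K(x,y)=\phi(x)^\top\phi(y)$ with $\phi(x)\in\mathbb R^d$ and $d=\operatorname{rank}\mathbf K$. Let $\boldsymbol\Phi=n^{-1/2}[\phi(x_1),\dots,\phi(x_n)]$ and $\widehat{\boldsymbol\Phi}=s^{-1/2}[\phi(a_1),\dots,\phi(a_s)]$. Then
$$\mathbf G=\boldsymbol\Phi^\top\boldsymbol\Phi,\qquad\widehat{\mathbf G}=\widehat{\boldsymbol\Phi}^\top\widehat{\boldsymbol\Phi},\qquad\mathbf Y=\boldsymbol\Phi^\top\widehat{\boldsymbol\Phi}.$$
The matrices $\mathbf X_i=\phi(a_i)\phi(a_i)^\top$ satisfy the hypotheses of Theorem 3.4, with $\mathbf C=\boldsymbol\Phi\boldsymbol\Phi^\top\succ0$ and $\widehat{\mathbf C}=\widehat{\boldsymbol\Phi}\widehat{\boldsymbol\Phi}^\top$. The eigenvalues of $\mathbf C$ are $\boldsymbol\lambda$. Since $\mathbf Y^\top\mathbf Y=\widehat{\boldsymbol\Phi}^\top\mathbf C\widehat{\boldsymbol\Phi}$ and $\mathbf Y^\top\mathbf G^2\mathbf Y=\widehat{\boldsymbol\Phi}^\top\mathbf C^3\widehat{\boldsymbol\Phi}$,
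$$\operatorname{tr}\widetilde{\mathbf G}^{2q}=\operatorname{tr}(\mathbf C^{1/2}\widehat{\mathbf C}\mathbf C^{1/2})^q,\qquad\|\mathbf G\mathbf Y\|_*=\operatorname{tr}(\mathbf C^{3/2}\widehat{\mathbf C}\mathbf C^{3/2})^{1/2}.\tag{4}$$
We also have
$$\operatorname{tr}\widetilde{\mathbf G}=\|\mathbf Y\|_*\le\|\boldsymbol\Phi\|_{\rm F}\|\widehat{\boldsymbol\Phi}\|_{\rm F}\le\tfrac12(\operatorname{tr}\mathbf G+\operatorname{tr}\widehat{\mathbf G})\le1.\tag{5}$$
For an ideal kernel, we may take each $\phi(x)$ to be a signed coordinate vector. Then $\mathbf C=\operatorname{diag}(\lambda_j)$ and $\widehat{\mathbf C}=\operatorname{diag}(\hat\lambda_j)$.

### B.2. Known Inequalities

We use the inequalities of Weyl, Mirsky and Golden–Thompson, and the operator monotonicity of the logarithm and square root. We also use $\|f(\mathbf A)-f(\mathbf B)\|_{\rm F}\le\operatorname{Lip}(f)\|\mathbf A-\mathbf B\|_{\rm F}$ for symmetric matrices. See Bhatia (1997).

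**Lemma B.1** (Lieb, 1973; Tropp, 2012). *For a fixed symmetric $\mathbf H$ and independent bounded random symmetric matrices $\mathbf Z_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(\mathbf H+\sum_i\mathbf Z_i\Big)\le\operatorname{tr}\exp\Big(\mathbf H+\sum_i\log\mathbb Ee^{\mathbf Z_i}\Big).$$

**Lemma B.2** (Hoeffding, 1963; Gross & Nesme, 2010). *The expectation of a convex function of the sum of $s$ uniform draws from a finite list of matrices is no larger without replacement than with replacement.*

**Lemma B.3** (Yu et al., 2015). *If $\boldsymbol\Pi,\boldsymbol\Pi'$ project onto $k$ leading eigenvectors of symmetric matrices $\mathbf A,\mathbf A'$, then*
$$\|\boldsymbol\Pi-\boldsymbol\Pi'\|_{\rm F}\le\frac{2\sqrt{2k}\,\|\mathbf A-\mathbf A'\|}{\lambda_k(\mathbf A)-\lambda_{k+1}(\mathbf A)}.$$

**Lemma B.4** (Poisson Poincaré inequality; Last & Penrose, 2017). *If $f(V_\mu)$ is square integrable, then $\operatorname{Var}f(V_\mu)\le\mu\,\mathbb E(f(V_\mu+1)-f(V_\mu))^2$.*

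## C. Proofs of Theoretical Results

### C.1. Proof of Lemma 3.3

The linear functional $\mathcal I_q$ has two further properties.

(I1) If $f$ and $\theta f'$ are smooth and bounded, then $\mathcal I_q[\theta f']=q\,\mathcal I_q[f]$. Indeed, let $R(\theta)=f(\theta)-f(0)-\mathbb 1_{q>1}\theta f'(0)$. The left side equals $\int_0^\infty R'\theta^{-q}d\theta$. We integrate by parts, noting that $R\theta^{-q}$ vanishes at $0$ and at $\infty$.

(I2) If $f\ge0$ and $f(0)=f'(0)=0$, then $\mathcal I_q[f]\ge0$, with equality only if $f\equiv0$ on $[0,\infty)$.

*Proof.* We move $\mathbf A$ continuously from the additive position to the multiplicative one. Put $\mathbf H=q\log\mathbf A$. For $t\in[0,1]$ and $\theta\in\mathbb R$, let
$$\mathbf B_t=\mathbf A^{t/2}\mathbf B\mathbf A^{t/2},\qquad\mathbf Z=(1-t)\mathbf H-\theta\mathbf B_t,\qquad u_t(\theta)=\operatorname{tr}e^{\mathbf Z}.$$
The right side of the lemma is $\mathcal I_q[u_0]$ and the left side is $\mathcal I_q[u_1]$. We show that $\mathcal I_q[u_t]$ is non-increasing in $t$.

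Since $\partial_t\mathbf B_t=(\mathbf H\mathbf B_t+\mathbf B_t\mathbf H)/(2q)$,
$$\partial_tu_t=-v-\frac\theta q\,w,\qquad\text{where}\quad v=\operatorname{tr}(\mathbf He^{\mathbf Z}),\quad w=\tfrac12\operatorname{tr}\big(e^{\mathbf Z}(\mathbf H\mathbf B_t+\mathbf B_t\mathbf H)\big).\tag{6}$$
Fix $(t,\theta)$ and take matrix entries in an orthonormal eigenbasis of $\mathbf Z$, with eigenvalues $z_i$. Write $v'=\partial_\theta v$ and $\Lambda_{ij}=\int_0^1e^{yz_i+(1-y)z_j}dy$. Duhamel's formula for $v'$, and direct expansion of $w$, give
$$v'=-\sum_{i,j}H_{ij}(\mathbf B_t)_{ij}\Lambda_{ij},\qquad w=\sum_{i,j}H_{ij}(\mathbf B_t)_{ij}\frac{e^{z_i}+e^{z_j}}2 .\tag{7}$$
As $\mathbf Z$ is diagonal in this basis,
$$\theta(\mathbf B_t)_{ij}=(1-t)H_{ij}-z_i\mathbb 1_{i=j}.\tag{8}$$
The diagonal terms cancel in $v'+w$. Therefore
$$\theta(v'+w)=(1-t)\sum_{i\ne j}H_{ij}^2\Big(\frac{e^{z_i}+e^{z_j}}2-\Lambda_{ij}\Big)\ \ge\ 0,\tag{9}$$
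by convexity of the exponential. The left side is smooth in $\theta$, non-negative on all of $\mathbb R$, and zero at $\theta=0$. Hence its derivative at $0$ is also zero.

For $\theta\ge0$ we have $z_i\le\|\mathbf H\|$, so $e^{z_i}$, $z_ie^{z_i}$ and $\Lambda_{ij}$ are bounded. By (6)–(8), the functions $u_t$, $v$, $\theta v'$, $\theta w$ and $\partial_tu_t$ are bounded uniformly on $[0,1]\times[0,\infty)$. They are also jointly smooth in $(t,\theta)$, which controls the integrand near $\theta=0$. We may thus differentiate under the integral. By (6), (I1), (9) and (I2),
$$\frac d{dt}\mathcal I_q[u_t]=-\mathcal I_q[v]-\frac1q\mathcal I_q[\theta w]=-\frac1q\,\mathcal I_q[\theta(v'+w)]\le0 .$$

If equality holds in the lemma, then (9) vanishes at $t=1/2$, $\theta=1$. By strict convexity, $H_{ij}=0$ whenever $z_i\ne z_j$. So $\mathbf H$ commutes with $\mathbf Z$, hence with $\mathbf B_{1/2}$, hence with $\mathbf B$. The converse follows by simultaneous diagonalization. $\square$

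### C.2. Proof of Theorem 3.4

*Proof.* By continuity, we may assume $\mathbf A\succ0$ and $q\notin\{1,2\}$. Put $\mathbf N=\sum_i\mathbf X_i$ and $\mathbf V_\theta=\mathbf I-(1-e^{-\theta})\mathbf C\succ0$, and define
$$f(\theta)=\mathbb E\operatorname{tr}\exp(q\log\mathbf A-\theta\mathbf N),\qquad f_*(\theta)=\operatorname{tr}(\mathbf A^q\mathbf V_\theta^s).$$
On $[0,1]$ we have $e^{-\theta x}\le1-(1-e^{-\theta})x$, so $\mathbb Ee^{-\theta\mathbf X_i}\preceq\mathbf V_\theta$. Lemma B.1, monotonicity of the logarithm and of the trace exponential, and the Golden–Thompson inequality give
$$f(\theta)\le\operatorname{tr}\exp(q\log\mathbf A+s\log\mathbf V_\theta)\le f_*(\theta).\tag{10}$$
This step is valid for every $q>0$. At $\theta=0$, both $f$ and $f_*$ have value $\operatorname{tr}\mathbf A^q$ and derivative $-s\operatorname{tr}(\mathbf A^q\mathbf C)$. Since $\mathbf N$ is bounded, Fubini's theorem applies, and Lemma 3.3 and (I2) yield
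$$\Gamma(-q)\,\mathbb E\operatorname{tr}(\mathbf A^{1/2}\mathbf N\mathbf A^{1/2})^q\le\mathcal I_q[f]\le\mathcal I_q[f_*].\tag{11}$$
Let $(\lambda_j,\mathbf u_j)$ be orthonormal eigenpairs of $\mathbf C$. Then $f_*(\theta)=\sum_j(\mathbf u_j^\top\mathbf A^q\mathbf u_j)\,\mathbb Ee^{-\theta s\hat\lambda_j}$, and so
$$\mathcal I_q[f_*]=\Gamma(-q)s^q\operatorname{tr}\big(\mathbf A^qb_q(\mathbf C)\big).$$
Dividing (11) by $\Gamma(-q)s^q$ proves both cases. $\square$

### C.3. Proof of Theorem 3.2

*Proof.* Take $q=r/2$ and $\mathbf A=\mathbf C$. Part (a) follows from Theorem 3.4 and (4).

For (b) and (c), we first make a computation. Suppose that $\mathbf K$ is normalized and that $\mathbf C$ commutes with every $\phi(x)\phi(x)^\top$. We claim that, with $\zeta=K(a_1,a_2)$,
$$f_*(\theta)-f(\theta)=\frac{s(s-1)}{24}\,\mathbb E\big[\phi(a_1)^\top\mathbf C^q\phi(a_1)\,(\zeta^2-\zeta^4)\big]\,\theta^4+\mathcal O(\theta^5).\tag{12}$$
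In this case $f(\theta)=\mathbb E\operatorname{tr}(\mathbf C^qe^{-\theta\mathbf N})$. Expand the powers of $\mathbf N$ into words in the projections $\mathbf X_i$. Expand the powers of $s\hat\lambda_j$ in $f_*$ into words in Bernoulli variables in the same way.

In $f_*$, a word with $\ell$ distinct letters contributes $\operatorname{tr}\mathbf C^{q+\ell}$. In $f$, a letter that occurs once averages to $\mathbf C$, which commutes with every factor. By $\mathbf X_i^2=\mathbf X_i$ and cyclicity of the trace, each word of length at most four then contributes the same amount as in $f_*$, except for the $s(s-1)$ words $\mathbf X_i\mathbf X_j\mathbf X_i\mathbf X_j$ with $i\ne j$. For each of these, the difference is
$$\mathbb E\operatorname{tr}\big(\mathbf C^q(\mathbf X_1\mathbf X_2-\mathbf X_1\mathbf X_2\mathbf X_1\mathbf X_2)\big).$$
Since $\phi(a_1)$ is a unit eigenvector of $\mathbf C$, this proves (12).

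The coefficient in (12) vanishes only if all entries of $\mathbf K$ lie in $\{0,\pm1\}$. Any two feature vectors are then orthogonal or equal up to sign, which means that $\mathbf K$ is ideal.

(b) Equality forces both inequalities in (11) to be equalities. For each point $x$, the event $\mathbf N=s\phi(x)\phi(x)^\top$ has positive probability. So $\mathbf C$ commutes with $\phi(x)\phi(x)^\top$ by Lemma 3.3. By (I2), $f=f_*$ on $[0,\infty)$. Now (12) shows that $\mathbf K$ is ideal.

(c) Here $\mathbf C=\mathbf I/d$, so (12) applies, and its coefficient is positive. For $2<q<3$ we have $\Gamma(-q)<0$ and
$$\Gamma(-q)x^q=\int_0^\infty\big(e^{-\theta x}-1+\theta x-\tfrac12\theta^2x^2\big)\theta^{-1-q}d\theta .$$
The Taylor terms of $f$ and $f_*$ up to order two agree. By (10) and (12),
$$\Gamma(-q)s^q\Big(\sum_j\mathbb E(\lambda_j\hat\lambda_j)^q-\mathbb E\operatorname{tr}\widetilde{\mathbf G}^{2q}\Big)=\int_0^\infty(f_*-f)\,\theta^{-1-q}d\theta>0 .$$
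Hence (2) fails. $\square$

### C.4. Proofs of Theorem 4.1 and Theorem 4.2

**Lemma C.1.** *For $x\in[0,1]$, we have $\frac{1-x}6\min\{x,1/s\}\le h_s(x)\le\min\{2x,\kappa/s\}$. Moreover, $\kappa\le2-\sqrt2$.*

*Proof.* The bound $h_s(x)\le2x$ is immediate. A concave function $F$ satisfies $F(j)\le F(0)+j(F(1)-F(0))$ for all integers $j\ge0$. Thus replacing a Bernoulli summand by an independent Poisson summand with the same mean cannot increase the expectation of a concave function of the sum. After $s$ replacements we get $\mathbb E\sqrt{s\hat x}\ge\mathbb E\sqrt{V_{sx}}$, that is, $sh_s(x)\le g(sx)\le\kappa$.

For the lower bound, let $\sigma^2=x(1-x)/s$. The third central moment of $\hat x$ is $\sigma^2(1-2x)/s$. By Cauchy–Schwarz,
$$\sigma^4\le h_s(x)\,\mathbb E\big[(\hat x-x)^2(\sqrt{\hat x}+\sqrt x)^2\big]\le2h_s(x)\,\mathbb E\big[(\hat x-x)^2(\hat x+x)\big]\le2h_s(x)\,\sigma^2\Big(\frac1s+2x\Big).$$
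So $h_s(x)\ge x(1-x)/(2+4sx)$, which implies the claim.

It remains to bound $\kappa$. Let $\mu\le1$ and $y=\sqrt{\mu/(1+\mu)}\le2^{-1/2}$. Jensen's inequality gives $\mathbb E\sqrt{V_\mu}=\mu\,\mathbb E(1+V_\mu)^{-1/2}\ge\mu/\sqrt{1+\mu}$. Hence $g(\mu)\le2y^2/(1+y)\le2-\sqrt2$.

Let $\mu\ge1$ and $v=\operatorname{Var}\sqrt{V_\mu}$. For $j\ge1$ we have $(\sqrt{j+1}-\sqrt j)^2\le0.35/(j+1)$. Lemma B.4, followed by maximization over $\mu$, gives
$$v\le\mu e^{-\mu}+0.35(1-e^{-\mu}-\mu e^{-\mu})\le0.35+0.65e^{-1/0.65}<\tfrac12 .$$
Therefore $g(\mu)=2v/(1+\sqrt{1-v/\mu})\le2-\sqrt2$. $\square$

*Proof of Theorem 4.1.* The first inequality is Mirsky's inequality for singular values. Next,
$$\mathcal E=\|\mathbf Y\|_{\rm F}^2+\|\mathbf G\|_{\rm F}^2-2\|\mathbf G\mathbf Y\|_*,\qquad\mathbb E\|\mathbf Y\|_{\rm F}^2=\|\mathbf G\|_{\rm F}^2=\sum_j\lambda_j^2 .$$
By (4) and Theorem 3.4 with $\mathbf A=\mathbf C^3$ and $q=1/2$,
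$$\mathbb E\,\mathcal E\le\sum_j\big(2\lambda_j^2-2\lambda_j^{3/2}b_{1/2}(\lambda_j)\big)=\sum_j\lambda_jh_s(\lambda_j),$$
with equality for ideal kernels. The last sum is at most $\kappa/s$ by Lemma C.1.

For an ideal kernel with $d$ equal classes, the expected squared eigenvalue error of $\widetilde{\mathbf G}$ is exactly $h_s(1/d)$. Let $s\to\infty$ with $s/d\to\mu$. The class counts converge in law to $V_\mu$, and their square roots are bounded in $L^2$. Hence $sh_s(1/d)\to g(\mu)$. Taking the supremum over $\mu$ proves the limit.

For $\widehat{\mathbf G}$, Mirsky's inequality bounds the expected error by $\mathbb E\|\widehat{\mathbf C}-\mathbf C\|_{\rm F}^2\le1/s$. The same ideal kernel has error $(1-1/d)/s$, and we let $d\to\infty$. $\square$

*Proof of Theorem 4.2.* Non-negativity follows from (5) and $\mathbb E\operatorname{tr}\widehat{\mathbf G}=\operatorname{tr}\mathbf G$. The upper bound and its equality case are Theorem 3.2(a) with $r=1$. Lemma C.1 gives (3). $\square$

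### C.5. Proof of Theorem 4.4

Stack the feature matrices of the $m$ kernels vertically into $\boldsymbol\Psi$ and $\widehat{\boldsymbol\Psi}$. Put $\boldsymbol\Sigma=\boldsymbol\Psi\boldsymbol\Psi^\top$, $\widehat{\boldsymbol\Sigma}=\widehat{\boldsymbol\Psi}\widehat{\boldsymbol\Psi}^\top$ and $\eta=\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\rm F}$. Both matrices have trace at most $m$, and $\mathbb E\eta^2\le m^2/s$. Below, $\lesssim$ hides constants depending only on $m,k,\delta,\nu,\rho$.

**Lemma C.2.** *Under Assumption 4.3, for every anchor set and every $\boldsymbol\gamma\in\Delta$,*
$$\|\widetilde{\mathbf G}_p-\widehat{\mathbf G}_p\|\le\eta,\qquad|\widetilde M_{pp'}-M_{pp'}|\le4\eta,\qquad|\operatorname{tr}(\widetilde{\mathbf G}_p\widetilde{\boldsymbol\Pi}_{\boldsymbol\gamma})-\operatorname{tr}(\mathbf G_p\boldsymbol\Pi_{\boldsymbol\gamma})|\lesssim\eta .$$

The idea of passing through $\widehat{\mathbf G}_p$ is from Liang et al. (2025, Lemma C.3).

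*Proof.* For the first bound, drop the index $p$. The matrix $\widetilde{\mathbf G}^2-\widehat{\mathbf G}^2=\widehat{\boldsymbol\Phi}^\top(\mathbf C-\widehat{\mathbf C})\widehat{\boldsymbol\Phi}$ lies between $-\eta\widehat{\mathbf G}$ and $\eta\widehat{\mathbf G}$. Therefore
$$\widetilde{\mathbf G}^2\preceq(\widehat{\mathbf G}+\tfrac\eta2\mathbf I)^2,\qquad(\widehat{\mathbf G}-\tfrac\eta2\mathbf I)^2\preceq(\widetilde{\mathbf G}+\tfrac\eta2\mathbf I)^2 .$$
Taking square roots gives $-\eta\mathbf I\preceq\widetilde{\mathbf G}-\widehat{\mathbf G}\preceq\frac\eta2\mathbf I$.

For the second bound, $M_{pp'}$ and $\widehat M_{pp'}$ are the squared Frobenius norms of the $(p,p')$ blocks of $\boldsymbol\Sigma$ and $\widehat{\boldsymbol\Sigma}$. These norms are at most one, so $|\widehat M_{pp'}-M_{pp'}|\le2\eta$. The first bound and (5) give $|\widetilde M_{pp'}-\widehat M_{pp'}|\le2\eta$.

For the third bound, both traces lie in $[0,1]$, so we may assume $\eta\le\delta/8$. Let $\mathbf J_p$ project onto the $p$-th block of coordinates, and let $\mathbf R=\sum_p\gamma_p\mathbf J_p$. The non-zero eigenvalues of $\mathbf G_{\boldsymbol\gamma}$ and $\widehat{\mathbf G}_{\boldsymbol\gamma}$ are those of $\mathbf R\boldsymbol\Sigma\mathbf R$ and $\mathbf R\widehat{\boldsymbol\Sigma}\mathbf R$. By Weyl's inequality, the two lists differ by at most $\eta$ in each entry.

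Let $\chi$ equal $0$ up to $\lambda_{k+1}(\mathbf G_{\boldsymbol\gamma})+\delta/4$, equal $1$ from $\lambda_{k+1}(\mathbf G_{\boldsymbol\gamma})+3\delta/4$ onwards, and be linear in between. Then $\boldsymbol\Pi_{\boldsymbol\gamma}=\chi(\mathbf G_{\boldsymbol\gamma})$ and $\widehat{\boldsymbol\Pi}_{\boldsymbol\gamma}=\chi(\widehat{\mathbf G}_{\boldsymbol\gamma})$. The function $F(x)=\chi(x)/x$, with $F(0)=0$, is bounded by $4/\delta$ and is $24/\delta^2$-Lipschitz. We have
$$\operatorname{tr}(\mathbf G_p\boldsymbol\Pi_{\boldsymbol\gamma})=\operatorname{tr}\big(\mathbf J_p\boldsymbol\Sigma\mathbf R\,F(\mathbf R\boldsymbol\Sigma\mathbf R)\,\mathbf R\boldsymbol\Sigma\big),$$
and the same identity holds with hats.

Replace the three occurrences of $\boldsymbol\Sigma$ one at a time. Each difference has one factor of Frobenius norm $\lesssim\eta$, one of Frobenius norm at most $m$, and other factors of bounded spectral norm. Thus $|\operatorname{tr}(\widehat{\mathbf G}_p\widehat{\boldsymbol\Pi}_{\boldsymbol\gamma})-\operatorname{tr}(\mathbf G_p\boldsymbol\Pi_{\boldsymbol\gamma})|\lesssim\eta$.

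Finally, $\|\widetilde{\mathbf G}_{\boldsymbol\gamma}-\widehat{\mathbf G}_{\boldsymbol\gamma}\|\le\eta$, and the $k$-th gap of $\widehat{\mathbf G}_{\boldsymbol\gamma}$ is at least $3\delta/4$. By Lemma B.3,
$$|\operatorname{tr}(\widetilde{\mathbf G}_p\widetilde{\boldsymbol\Pi}_{\boldsymbol\gamma})-\operatorname{tr}(\widehat{\mathbf G}_p\widehat{\boldsymbol\Pi}_{\boldsymbol\gamma})|\le k\eta+\|\widetilde{\boldsymbol\Pi}_{\boldsymbol\gamma}-\widehat{\boldsymbol\Pi}_{\boldsymbol\gamma}\|_{\rm F}\lesssim\eta.\qquad\square$$

**Lemma C.3.** *Let $\mathbf x,\tilde{\mathbf x}$ minimize the quadratic forms of symmetric matrices $\mathbf S,\widetilde{\mathbf S}$ over $\Delta$. If $\mathbf S\succeq\rho\nu\mathbf I$, then $\|\tilde{\mathbf x}-\mathbf x\|\le\|\widetilde{\mathbf S}-\mathbf S\|/(\rho\nu)$.*

*Proof.* Let $\mathbf z=\tilde{\mathbf x}-\mathbf x$. First-order optimality gives $\mathbf z^\top\mathbf S\mathbf x\ge0\ge\mathbf z^\top\widetilde{\mathbf S}\tilde{\mathbf x}$. Hence $\mathbf z^\top\mathbf S\mathbf z\le\mathbf z^\top(\mathbf S-\widetilde{\mathbf S})\tilde{\mathbf x}$, and the claim follows from $\|\tilde{\mathbf x}\|\le1$. $\square$

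*Proof of Theorem 4.4.* Let $\ell_p=\operatorname{tr}\mathbf G_p-\operatorname{tr}\widetilde{\mathbf G}_p$. Let $e_t$ be the distance between the two weight vectors after $t$ iterations, so $e_0=0$. By Lemma B.3, the map $\boldsymbol\gamma\mapsto\mathbf D_{\boldsymbol\gamma}$ has Lipschitz constant $\lesssim1$. Lemmas C.2 and C.3 then give
$$e_{t+1}\lesssim e_t+\eta+\sum_p|\ell_p|.$$
By (5), the variable $\ell_p+\frac12(\operatorname{tr}\widehat{\mathbf G}_p-\operatorname{tr}\mathbf G_p)$ is non-negative. Its mean is at most $L_s(\boldsymbol\lambda^{(p)})$ by Theorem 4.2. Since $\operatorname{Var}(\operatorname{tr}\widehat{\mathbf G}_p)\le1/s$, we obtain $\mathbb E|\ell_p|\le L_s(\boldsymbol\lambda^{(p)})+s^{-1/2}$. Iterating $T$ times and taking expectations proves the first claim. With exact traces, the terms $\ell_p$ do not appear. $\square$

### C.6. Proofs of Theorem 4.5 and Corollary 4.6

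*Proof of Theorem 4.5.* **1) Construction.** On $\{1,\dots,k\}$, let $K_0(i,i')=2^{-|i-i'|/k}\ge1/2$. This matrix is positive definite, and its inverse is an irreducible tridiagonal matrix. So $\mathbf K_0/k$ has distinct eigenvalues $\beta_1>\dots>\beta_k>0$. Put $\tau=\beta_k/4\le1/4$.

On the $n_0$ given points, let $E_1\equiv1$, and let $E_2$ be the $0/1$ ideal kernel of the partition. The data points are all triples $(i,\xi,u)$ with $i\le k$, $\xi=\pm1$ and $u\le n_0$. For $p=1,2$, define
$$K_p\big((i,\xi,u),(i',\xi',u')\big)=(1-\tau)K_0(i,i')+\tau\,\xi\xi'E_p(u,u').$$
These kernels are normalized, with entries in $[1/8,1]$. Write $\mathbf G_p=(1-\tau)\mathbf G_0+\tau\mathbf F_p$ accordingly. Summing over $\xi$ shows that $\mathbf G_0\mathbf F_p=0$. The matrices $\mathbf F_1$ and $\mathbf F_2$ are scaled ideal kernels with spectra $(1)$ and $\boldsymbol\pi$. This proves (a).

The $k$ leading eigenvalues of $\mathbf G_{\boldsymbol\gamma}$ are $\|\boldsymbol\gamma\|^2(1-\tau)\beta_j$, and the next is at most $\|\boldsymbol\gamma\|^2\tau$. As $\|\boldsymbol\gamma\|^2\ge1/2$, each of the first $k$ gaps is bounded below in terms of $k$. Also, $\boldsymbol\Pi_{\boldsymbol\gamma}$ projects onto the range of $\mathbf G_0$, so $\mathbf D_{\boldsymbol\gamma}=\tau\mathbf I$ for all $\boldsymbol\gamma$.

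Let $z=\sum_j\pi_j^2\le1/2$. Then $\operatorname{tr}\mathbf F_1^2=1$ and $\operatorname{tr}(\mathbf F_1\mathbf F_2)=\operatorname{tr}\mathbf F_2^2=z$. Thus
$$\mathbf M=w\mathbf 1\mathbf 1^\top+\operatorname{diag}\big(\tau^2(1-z),0\big),\qquad w=(1-\tau)^2\sum_j\beta_j^2+\tau^2z .$$
Since $\det\mathbf M\ge w\tau^2/2$ and $\operatorname{tr}\mathbf M\le2$, Assumption 4.3 holds with constants depending only on $k$.

**2) Effect of the trace loss.** Let $\beta=\tau+\rho\tau^2(1-z)$. For $y\in[0,\tau]$, put $\mathbf S_y=\rho\mathbf M+\operatorname{diag}(\tau,\tau-y)$. On $\Delta$, its quadratic form is $\rho w+\beta x_1^2+(\tau-y)x_2^2$. The minimizer satisfies
$$x_1(y)=\frac{\tau-y}{\beta+\tau-y},\qquad x_1(0)-x_1(y)\ge\frac{\beta y}{(\beta+\tau)^2}\ge\frac y{4\beta}.$$
On the original kernels, every iteration returns $\alpha_1=x_1(0)$.

On the core kernels, $\ell_p=1-\operatorname{tr}\widetilde{\mathbf G}_p\ge0$ by (5). By Lemma C.2, the $p$-th diagonal entry of $\widetilde{\mathbf D}_{\boldsymbol\gamma}$ is $\tau-\ell_p+\mathcal O(\eta)$, uniformly in $\boldsymbol\gamma$. This entry is non-negative. So, with $y=\min\{\ell_2,\tau\}$,
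$$\|\rho\widetilde{\mathbf M}+\widetilde{\mathbf D}_{\boldsymbol\gamma}-\mathbf S_y\|\lesssim\eta+\ell_1 .$$
Let $\widetilde{\mathbf F}_2$ be the SVD-CK of $\mathbf F_2$. The triangle inequality for the nuclear norm and (5) give $\operatorname{tr}\widetilde{\mathbf G}_2\le1-\tau+\tau\operatorname{tr}\widetilde{\mathbf F}_2$. Hence $y\ge\tau(1-\operatorname{tr}\widetilde{\mathbf F}_2)$. Applying Lemma C.3 to the last iteration, we find that for every anchor set
$$\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\ge c_1\big(1-\operatorname{tr}\widetilde{\mathbf F}_2\big)-c_2(\eta+\ell_1),\tag{13}$$
where $c_1,c_2>0$ depend only on $k$ and $\rho$.

**3) Conclusion.** Since $\mathbf G_1$ has rank $k+1$, Theorem 4.2 gives $\mathbb E(\eta+\ell_1)\le2/\sqrt s+(k+1)/s$. By Lemma B.2, this also holds without replacement. For independent anchors, $\mathbb E(1-\operatorname{tr}\widetilde{\mathbf F}_2)=L_s(\boldsymbol\pi)$, so (13) proves (b).

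If the classes are singletons, at most $s$ of the frequencies $\hat\pi_j$ are non-zero. For every anchor set with $s\le n_0/4$,
$$\operatorname{tr}\widetilde{\mathbf F}_2=\sum_j\sqrt{\hat\pi_j/n_0}\le\sqrt{s/n_0}\le\tfrac12 .$$
Markov's inequality in (13) now proves (c). $\square$

**Remark.** The example meets the hypotheses of Liang et al. (2025). Its entries and its first $k$ eigenvalue gaps are bounded below, and $\widetilde{\mathbf M}$ has full rank whenever $8\eta<\nu$. They write the weight update without sign constraints. For that update the argument for (c) changes only in its constants, because the iterates stay in $\{\gamma_1+\gamma_2=1,\ \|\boldsymbol\gamma\|_\infty\le2\}$ when $\eta+\ell_1$ is small.

*Proof of Corollary 4.6.* Splitting the upper sum in (3) at $j=s^{1/\omega}$ gives $L_s=\mathcal O(s^{-(1-1/\omega)})$. Theorem 4.4 then gives the upper bound.

For the lower bound, let $\boldsymbol\pi$ have $\lceil s^{1/\omega}\rceil$ classes of mass $1/(2s)$, and two further classes that share the remaining mass equally. By Theorem 4.5(a), both kernels satisfy $\lambda_j=\mathcal O(j^{-\omega})$ with a constant independent of $s$. By (3), $L_s(\boldsymbol\pi)\ge s^{-(1-1/\omega)}/48$. For $\omega<2$ and large $s$, this dominates the term $s^{-1/2}$ in Theorem 4.5(b). $\square$
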